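# RECOVERING SEVERAL EDGES IN ILL-POSED INVERSE PROBLEMS: WHEN IS THE CURVELET RATE OPTIMAL?

Claude

*Autonomous unpublished manuscript*

We consider a function on the unit square which is $C^2$ apart from jumps across $K$ curves. Each curve bounds a star-shaped set and has bounded curvature, and the curves may touch or cross. The function is observed in white noise of level $\varepsilon$, through a linear operator which smooths by $\alpha>0$ derivatives.

For one edge and Radon data ($\alpha=1/2$), Candès and Donoho showed that curvelet shrinkage nearly attains the minimax mean squared error (MSE), $\varepsilon^{4/5}$. For general $\alpha$ they put forward the curvelet rate $\varepsilon^{4/(3+4\alpha)}$. In such sparsity calculations the number of edges affects only the constants. We ask whether this is also true of the minimax risk, and find that it is not.

We prove that, for each fixed $K\ge1$, the curvelet rate is minimax up to logarithmic factors if and only if $\alpha\le 2K-3/2$. For $K\ge2$ and larger $\alpha$, the minimax MSE is, up to logarithmic factors, $\varepsilon$ to the power
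$$\frac{4(2K+1)}{22K-9+4\alpha(2K-1)}.$$
A single estimator, which is not told $K$, attains these rates. We do not give an efficient algorithm for it.

*Key words and phrases.* Ill-posed inverse problems, deconvolution, edges, curvelets, superresolution, minimax estimation, white-noise model.

## 1. Introduction

Let $f$ be supported in $[0,1]^2$, and let the data be
$$Y=Tf+\varepsilon W. \tag{1.1}$$
Here $T$ maps linearly into a Hilbert space with inner product $[\cdot,\cdot]$, and $W$ is white noise on that space. We assume that $T$ is *smoothing of order* $\alpha>0$: for all $f\in L^2([0,1]^2)$,
$$\|Tf\|^2\asymp\|f\|_{H^{-\alpha}}^2=\int|\hat f(\xi)|^2(1+|\xi|^2)^{-\alpha}\,d\xi. \tag{1.2}$$
Convolution with the Bessel potential of order $\alpha$ is one example. The Radon transform is another, with $\alpha=1/2$. Throughout, $L=\log(1/\varepsilon)$.

**1.1. *The curvelet rate.*** Candès and Donoho [3] studied objects which are $C^2$ away from one edge. For Radon data they proved that thresholding noisy curvelet coefficients gives MSE $\varepsilon^{4/5}$, and that no method does better, both up to logarithms. For Bessel deconvolution of general order they reported preliminary calculations [3, Section 9.1] giving MSE $\varepsilon^{r_C}$, where
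$$r_C=\frac{4}{3+4\alpha}.$$
They left the general case open.

**1.2. *Objects with several edges.*** The applications which motivate [3], such as layered rock and anatomy, involve many edges, and layers may pinch out. We therefore superpose objects of the kind studied there.

Fix $A>0$. Let $\mathrm{STAR}^2(A)$ consist of the star-shaped sets $B\subset[\frac1{10},\frac9{10}]^2$ whose periodic radius function takes values in $[\frac1{10},\frac12]$ and has an $A$-Lipschitz derivative. Let $C_0^2(A)$ consist of the $C^2$ functions supported in $[0,1]^2$ whose derivatives of order at most two are bounded by $A$. Put
$$\mathcal E_K=\Big\{f_0+\sum_{i=1}^Kf_i\,\mathbb 1_{B_i}:\ f_i\in C_0^2(A),\ B_i\in \mathrm{STAR}^2(A)\Big\},$$
$$\mathcal M(\varepsilon,\mathcal E_K)=\inf_{\hat f}\sup_{f\in\mathcal E_K}E\|\hat f-f\|_2^2.$$
The class of [3] is $\mathcal E_1$. No separation between the edges is assumed.

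The curvelet transform is linear, so a sum of $K$ objects is, up to constants, as sparse as one of them. This suggests that one edge is representative of any fixed number. Our question is whether that is so: *does the minimax exponent depend on the number of edges?*

**1.3. *Statistical estimation.*** Define
$$r_K=\frac{4(2K+1)}{22K-9+4\alpha(2K-1)}\quad(K\ge2),\qquad r_1=\frac{20}{19+12\alpha},\qquad r=\max(r_C,r_K). \tag{1.3}$$
For every $K\ge1$, $r_K>r_C$ exactly when $\alpha>2K-3/2$. Theorems 2 and 3 below give the following answer.

*Assume* (1.2), *and fix $A$ and $K\ge2$. As $\varepsilon\to0$,*
$$c\,\varepsilon^{r}L^{-r/2}\le\mathcal M(\varepsilon,\mathcal E_K)\le C\,\varepsilon^{r}L^{1+r/2}. \tag{1.4}$$
*For $K=1$ the upper bound holds for all $\alpha>0$, and the lower bound holds for $\alpha\le1/2$.*

We do not claim that $r_1$ is sharp. It serves to complete the following dichotomy.

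COROLLARY 1. *Assume* (1.2), *and fix $A$ and $K\ge1$. The rate $\varepsilon^{r_C}$ is minimax over $\mathcal E_K$, up to logarithmic factors, if and only if*
$$\alpha\le 2K-\tfrac32 .$$
*For larger $\alpha$ the minimax risk is smaller by a power of $\varepsilon$.*

The Radon problem of [3] thus sits exactly on the boundary for one edge, and each further edge moves the boundary by two derivatives. When $\alpha=4$, for instance, the minimax exponent is $20/83$ for two edges and $4/19$ for three or more.

**1.4. *Earlier work.*** Minimax theory for edges in direct data is developed in [10]. For one jump in one dimension, Neumann [11] and Goldenshluger, Tsybakov and Zeevi [7] found a change of regime at order $1/2$. The paper [7] also shows how smoothness away from the jump enters the rate, and our use of a smooth background to hide a perturbation follows that idea. Goldenshluger and Zeevi [8] recover one convex boundary from blurred data. Boysen, Bruns and Munk [2] treat a fixed step function on the line, and [12] studies deconvolution by shearlets.

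Exponents which depend on the number of colliding objects are known for point sources [1, 5] and for finite mixtures [9, 15]. From that literature we borrow moment matching, Prony's annihilating polynomial and induction over clusters. In those problems the unknown is a finite list of atoms. Here each atom is a curve with only two derivatives, its weight is an unknown function, and there is an unknown background. All three affect the analysis. We know of no earlier minimax rate for images in which the exponent depends on the number of edges.

Our estimator fits the data in a multiscale supremum norm, a familiar device; see [4].

**1.5. *Contents.*** Section 2 explains the exponent informally. Section 3 constructs the estimator and derives its risk from a stability inequality. Section 4 gives the lower bound, and Section 5 discusses consequences. The stability inequality is proved in the Appendix. Constants $c,C$ may depend on $T,\alpha,A$ and $K$ unless we say otherwise.

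## 2. The exponent: heuristic argument

This section is not used in the proofs.

Within a window of length $\ell=\delta^{1/2}$, edges of bounded curvature can be moved by $\delta$. Doing so in every window changes the object by about $\delta$ in squared norm. The minimax risk should be the largest $\delta$ for which the change in one window is undetectable.

On a line across the window, the difference of two objects is a step function of width $\delta$ with $2K$ jumps. It can have $2K-2$ vanishing moments, but no more. Its local averages at a scale $\tau\ge\delta$ then have size $(\delta/\tau)^{2K-1}$. Frequencies near $1/\tau$ therefore contribute
$$\ell\,\tau^{1+2\alpha}(\delta/\tau)^{4K-2} \tag{2.1}$$
to its squared norm in the data. There are two cases.

1. If $\alpha<2K-3/2$, then (2.1) is largest at $\tau=\delta$, the width of a curvelet of length $\ell$. Equating it to $\varepsilon^2$ gives $r_C$.
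2. If $\alpha>2K-3/2$, then (2.1) grows with $\tau$. It stops being informative when $(\delta/\tau)^{2K-1}$ falls to $\tau^2$, since a $C^2$ background can imitate anything smaller. This happens at $\tau=\delta^{(2K-1)/(2K+1)}$, which for $K\ge2$ lies strictly between $\delta$ and $\ell$. Equating (2.1) to $\varepsilon^2$ at this scale gives $r_K$.

An upper bound must also rule out other ways of hiding an error. The edges may form clusters at several scales. Jumps in the normal derivative may cancel further moments. The edges may also cross, or oscillate on scales too fine for the data to resolve.

## 3. Main result

**3.1. *Test functions.*** Put $m=\lceil\alpha\rceil+2$. Let $R$ be a rectangle of any orientation, centered in $[-1,2]^2$, with sides $u,v\le1$. A *bump* on $R$ is a function $\Psi=(uv)^{-1}\psi\circ\Phi_R$, where $\Phi_R$ maps $R$ affinely onto $[0,1]^2$, and $\psi$ is supported in $[0,1]^2$ with $\|\psi\|_{C^m}\le1$. Set
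$$\kappa_R=(uv)^{1/2}\min(u,v)^\alpha .$$
By scaling and interpolation, $\|\kappa_R\Psi\|_{H^\alpha}\le C$.

The upper bound rests on a deterministic fact.

THEOREM 1. *Let $g$ be the difference of two members of $\mathcal E_K$, and let $\eta>0$ be sufficiently small. Suppose that $\kappa_R|\langle g,\Psi\rangle|\le\eta$ for all bumps on rectangles with sides in $[\eta^2,1]$. Then, with $r$ as in* (1.3),
$$\|g\|_2^2\le C\eta^r\log(1/\eta).$$

**3.2. *Definition of estimator.*** By (1.2), the functional $Tf\mapsto\langle f,\Psi\rangle$ has a representer $U_\Psi$ in the closure of the range of $T$. It depends linearly on $\Psi$, and $\|U_\Psi\|\le C\|\Psi\|_{H^\alpha}$. Thus
$$[Y,U_\Psi]=\langle f,\Psi\rangle+\varepsilon[W,U_\Psi].$$
For a candidate $f'$, define the discrepancy
$$D(f')=\sup\ \kappa_R\,\big|[Y,U_\Psi]-\langle f',\Psi\rangle\big|.$$
The supremum runs over a countable $H^\alpha$-dense subset of the weighted bumps $\kappa_R\Psi$ on rectangles with sides in $[\varepsilon^2,1]$.

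LEMMA 1. *There is $C_0\ge1$, depending only on $T$ and $\alpha$, such that $P\{D(f)>\frac12C_0\varepsilon L^{1/2}\}\le\varepsilon^2$ for small $\varepsilon$.*

PROOF. The weighted bumps form a bounded subset of $H^\alpha$. They depend on the parameters of the rectangle in a Lipschitz way, with constant polynomial in $1/\varepsilon$. The unit ball of $C^m([0,1]^2)$ has $t$-entropy $O(1/t)$ in $C^{m-2}$, as follows from [14, Theorem 2.7.1] applied to the derivatives. The family therefore has $t$-entropy at most $C\log(1/(\varepsilon t))+C/t$ in $H^\alpha$, for $t\le 1$. Dudley's entropy bound gives $ED(f)\le C\varepsilon L^{1/2}$. The variances are $O(\varepsilon^2)$, so Gaussian concentration gives the claim. See [6, Chapter 2] for both inequalities. □

For each $k$, fix an $L^2$-dense sequence in $\mathcal E_k$. Find the least $k$, $1\le k\le L$, whose sequence has a member $f'$ with $D(f')\le C_0\varepsilon L^{1/2}$. Let $\hat f$ be the first such member. If there is none, put $\hat f=0$. This rule does not use $K$.

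**3.3. *Analysis of the estimator.***

THEOREM 2. *Assume* (1.2). *For every fixed $K\ge1$ and all small $\varepsilon$,*
$$\sup_{f\in\mathcal E_K}E\|\hat f-f\|_2^2\le C\varepsilon^rL^{1+r/2}.$$

PROOF. Suppose $D(f)\le\frac12C_0\varepsilon L^{1/2}$. Since $D$ is continuous on $L^2$, the search stops at some $k\le K$, and so $\hat f\in\mathcal E_K$. By the triangle inequality, $g=\hat f-f$ satisfies the hypothesis of Theorem 1 with $\eta=2C_0\varepsilon L^{1/2}$. The complementary event has probability at most $\varepsilon^2$, and on it $\|\hat f-f\|_2^2\le CL^2$. Since $r<2$, its contribution is negligible. □

## 4. Lower bounds

THEOREM 3. *Assume* (1.2). *Let $K\ge2$, or let $K=1$ and $\alpha\le1/2$. For small $\varepsilon$,*
$$\mathcal M(\varepsilon,\mathcal E_K)\ge\begin{cases}c\,\varepsilon^r,&\alpha\ne2K-3/2,\\ c\,\varepsilon^rL^{-r/2},&\alpha=2K-3/2.\end{cases}$$

As in [3, Section 8], we embed a hypercube by deforming a disk. The new features are that the $K$ edges move together so as to cancel moments, and that the background moves with them.

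**4.1. *Hypercubes.*** Put $y_i=i/K$. Choose a nonzero vector $(b_1,\dots,b_K)$ solving the $K-1$ equations
$$\sum_i b_iy_i^{2k-1}=0,\qquad 1\le k\le K-1.$$
The even function $G(w)=\sum_ib_i\mathbb 1\{|w|<y_i\}$ is nonzero, and its moments of orders $0,\dots,2K-3$ vanish.

Use polar coordinates about $(\frac12,\frac12)$, writing $s$ for the angle and $\frac14+x$ for the radius. Fix a nonzero $\varphi\in C_c^\infty(0,1)$ with $0\le\varphi\le1$ and $|\varphi''|\le A$. For small $\delta$, put $\ell=\delta^{1/2}$ and $\varphi_j(s)=\varphi(s/\ell-j)$, $0\le j<\lfloor1/\ell\rfloor$. For a vector of signs $\xi=(\xi_j)$, the sets
$$B_i^\xi=\Big\{x<\delta y_i\sum_j\xi_j\varphi_j(s)\Big\}$$
belong to $\mathrm{STAR}^2(A)$. Changing $\xi_j$ from $-1$ to $1$ changes $\sum_ib_i\mathbb 1_{B_i^\xi}$ by
$$g_j(s,x)=G\big(x/(\delta\varphi_j(s))\big),$$
understood as zero where $\varphi_j=0$. We have $\|g_j\|_2^2\asymp\ell\delta$.

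If $K=1$, put $h_j=0$. If $K\ge2$, put $\tau=\delta^{(2K-1)/(2K+1)}\le\ell$. Take $k\in C_c^\infty(-1,1)$ with integral one and vanishing moments of orders $1,\dots,m$. Let $h_j$ be the convolution of $g_j$, in the variable $x$, with $\tau^{-1}k(\cdot/\tau)$. With $\lambda=\delta\varphi_j(s)/\tau$, Taylor's formula gives
$$h_j(s,x)=\lambda\int G(w)\,k(x/\tau-\lambda w)\,dw=\lambda^{2K-1}H(\lambda,x/\tau)$$
for a fixed smooth function $H$. Since $(\delta/\tau)^{2K-1}=\tau^2$, it follows that
$$\|h_j\|_{C^2}\le C\max_i|b_i|,\qquad \|h_j\|_2^2\le C\ell\tau^5=o(\ell\delta).$$

The $h_j$ have disjoint supports. Hence, if $(b_i)$ is scaled to be small enough,
$$f^\xi=\sum_ib_i\mathbb 1_{B_i^\xi}-\tfrac12\sum_j\xi_jh_j\in\mathcal E_K.$$
Here each constant $b_i$ is multiplied by a fixed cutoff equal to one near the disk. The $f^\xi$ are the vertices of a hypercube with disjointly supported sides $e_j=g_j-h_j$, and $\|e_j\|_2^2\asymp\ell\delta$.

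**4.2. *Norm estimates.***

LEMMA 2. *Under the assumptions of Theorem 3, $\|Te_j\|^2\le C\delta^{2/r}$, with an extra factor $\log(1/\delta)$ if $\alpha=2K-3/2$.*

PROOF. Smooth changes of coordinates preserve Sobolev norms, up to constants, for functions supported in a fixed compact part of the chart. So we may compute in $(s,x)$. Discarding the frequency dual to $s$ gives
$$\|Te_j\|^2\le C\iint|\hat e_j(s,\omega)|^2(1+\omega^2)^{-\alpha}\,d\omega\,ds,$$
where the Fourier transform is in $x$ alone. The variable $s$ ranges over an interval of length $\ell$. For each $s$,
$$|\hat g_j|\le C\delta\min(1,\delta|\omega|)^{2K-2},\qquad\int|\hat g_j|^2d\omega\le C\delta .$$

Let $K\ge2$. Then $\hat e_j=(1-\hat k(\tau\omega))\hat g_j$, and $|1-\hat k(\tau\omega)|\le C\min(1,\tau|\omega|)^{m+1}$. Splitting the integral at $1/\tau$ and $1/\delta$ gives
$$\|Te_j\|^2\le C\ell\Big(\tau^{5+2\alpha}+\delta^{4K-2}\int_{1/\tau}^{1/\delta}\omega^{4K-4-2\alpha}\,d\omega+\delta^{1+2\alpha}\Big).$$
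The middle term is bounded by a multiple of the sum of the other two, except for a logarithm when $\alpha=2K-3/2$. Finally, $\ell\tau^{5+2\alpha}=\delta^{2/r_K}$ and $\ell\delta^{1+2\alpha}=\delta^{2/r_C}$.

For $K=1$ the bound is $C\ell\big(\delta^2\int_0^{1/\delta}(1+\omega^2)^{-\alpha}d\omega+\delta^{1+2\alpha}\big)$, which gives the claim when $\alpha\le1/2$. □

PROOF OF THEOREM 3. Take $\delta=\varepsilon^r$, or $\delta=\varepsilon^rL^{-r/2}$ in the critical case. Then $\|Te_j\|\le C\varepsilon$, so the error of any test between neighboring vertices is bounded away from zero. Assouad's lemma [13, Theorem 2.12] gives $\mathcal M\ge c\sum_j\|e_j\|_2^2\ge c\delta$. □

## 5. Discussion

**5.1. *Tomography with detector blur.*** Suppose each projection is convolved with the one-dimensional Bessel kernel of order $\beta\ge0$. By the projection-slice theorem, (1.2) holds with $\alpha=\frac12+\beta$. Corollary 1 says that the curvelet rate is minimax, up to logarithms, exactly when $\beta\le2K-2$. For one edge, any $\beta>0$ destroys its optimality. For two edges it remains optimal up to $\beta=2$.

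**5.2. *Sparsity and diagonalization.*** The general strategy of [3, Section 9.2] is to find a representation which is sparse for the object and nearly diagonal for $T^*T$. Neither property distinguishes between fixed values of $K$, so they cannot by themselves decide optimality.

The estimator proposed in [3, Section 9.1] uses only frequencies $|\xi|\le C\varepsilon^{-r_C}$. The indicator of a disk has energy at least $c\varepsilon^{r_C}$ outside this band. That estimator is therefore suboptimal by a power of $\varepsilon$ whenever $\alpha>2K-3/2$. The improvement comes from inferring fine structure, which lies below the noise, from coarser measurements. Theorem 3 shows that enough edges remove this advantage.

**5.3. *Open questions.*** We have not matched the logarithmic factors in (1.4), and our constants are not uniform in $K$. The estimator needs $A$ and involves a nonconvex search. We do not know whether an efficient method attains $r_K$ when $\alpha>2K-3/2$.

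## APPENDIX: PROOF OF THEOREM 1

Put $N=2K$, $\delta=\eta^r$ and $\ell=\delta^{1/2}$. Define
$$\tau=\begin{cases}\delta,&\alpha\le2K-3/2,\\ \delta^{(N-1)/(N+1)},&\alpha>2K-3/2,\ K\ge2,\\ \delta^{3/5},&\alpha>1/2,\ K=1,\end{cases}\qquad\quad\sigma=(\delta/\tau)^{N-1}.$$
In all three cases,
$$\eta=\sigma\ell^{1/2}\tau^{1/2+\alpha},\qquad\delta\le\tau\le\ell^{6/5},\qquad\tau^2\le\sigma\le\delta/\tau. \tag{A.1}$$
In the second case $\sigma=\tau^2$. We must show that $\|g\|_2^2\le C\delta\log(1/\delta)$.

**A.1. *Localization in space.*** In a sufficiently small disk, each of the $N$ boundaries is either absent or lies on one arc whose tangent turns by less than $\pi/(4N)$. Some direction makes an angle of at least $\pi/(4N)$ with all these tangents. Take it as the $x$-axis of orthogonal coordinates $(s,x)$ centered in the disk. Then, on a square $[-3a,3a]^2$ with $a>0$ depending only on $A$ and $K$,
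$$g(s,x)=a_0(s,x)+\sum_{i=1}^Na_i(s,x)\,\mathbb 1\{x>\gamma_i(s)\}, \tag{A.2}$$
where $\|a_i\|_{C^2}\le C$ and $\|\gamma_i\|_{C^{1,1}}\le C$. An absent edge is given $a_i=0$ and $\gamma_i=0$. A bounded number of the inner squares $[-a,a]^2$ cover the unit square, so it suffices to treat one. We call the numbers $\gamma_i(s)$ the *nodes* of the slice $s$.

We shall use translations followed by shears $x\mapsto x-bs$ with $|b|\le C$. These preserve the form (A.2). In such coordinates, let $\Psi=(uv)^{-1}\psi(s/u,x/v)$, where $\psi$ has bounded support and bounded $C^m$ norm, and $c\delta\le v\le Cu\le C'\delta^{1/4}$. Then $\Psi$ is a bounded multiple of a bump on a rectangle with sides comparable to $u$ and $v$. Since $r<2$, these sides exceed $\eta^2$. Hence
$$|\langle g,\Psi\rangle|\le C\eta\,u^{-1/2}v^{-1/2-\alpha}. \tag{A.3}$$

**A.2. *Crossing edges.*** Fix $\theta=1/100$. Choose $C_1\ge1$ so that, over a distance $\ell$, each $\gamma_i$ departs from its tangent by at most $\theta C_1\delta/2$. For $|s|\le a$, let $\Delta(s)$ be the least $\Delta\ge C_1\delta$ such that
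$$\ell\,|\gamma_i'(s)-\gamma_j'(s)|\le\theta\max\big(|\gamma_i(s)-\gamma_j(s)|,\Delta\big)\qquad\text{for all }i,j. \tag{A.4}$$
For $|s'-s|\le\ell$, the difference $\gamma_i-\gamma_j$ then changes by at most $2\theta$ times the maximum in (A.4).

LEMMA 3. $\int_{-a}^a\min(\Delta(s),1)\,ds\le C\delta\log(1/\delta)$.

PROOF. Let $\Delta\ge C_1\delta$. If $\Delta(s)>\Delta$, then some $h=\gamma_i-\gamma_j$ has $|h'(s)|>\theta\Delta/\ell$ and $|h(s)|<\ell|h'(s)|/\theta$.

Consider the points where also $\phi\le|h'|<2\phi$, for a dyadic $\phi$ with $\theta\Delta/(2\ell)\le\phi\le C$. Divide $[-a,a]$ into $O(1/\phi)$ intervals of length at most $c\phi$. On an interval containing such a point, $|h'|\ge\phi/2$ throughout. The part of it where $|h|<2\ell\phi/\theta$ therefore has length $O(\ell)$.

Summing over $\phi$ and the pairs $i,j$ gives $|\{s:\Delta(s)>\Delta\}|\le C\ell^2/\Delta=C\delta/\Delta$. Now integrate in $\Delta$. □

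It remains to prove, for each $|s_0|\le a$, that
$$\int_{-a}^ag(s_0,x)^2\,dx\le C\Delta(s_0). \tag{A.5}$$
Fix $s_0$, and write $\Delta=\Delta(s_0)$ and $d(x)=\min_i|x-\gamma_i(s_0)|$.

**A.3. *Points away from the edges.***

LEMMA 4. *The integral of $g(s_0,x)^2$ over $\{|x|\le a:\ d(x)\ge\max(\Delta,\tau)\}$ is at most $C\delta$. If $|x|\le2a$ and $\max(\Delta,\tau)\le d(x)\le\ell$, then $|g(s_0,x)|\le C\delta/\tau$.*

PROOF. Write $d=d(x)$, and suppose first that $\max(\Delta,\tau)\le d\le\ell$. Take the parallelogram centered at $(s_0,x)$, of half-length $\ell$ and half-height $d/2$, parallel to the tangent of the nearest edge. By (A.4), an edge at vertical distance $\rho\ge d$ from the center moves by at most $3\theta\rho$ relative to its axis. So no edge meets the parallelogram, and $g$ is $C^2$ there. Average against a symmetric bump of integral one. By (A.1) and (A.3),
$$|g(s_0,x)|\le C\delta+C\sigma(\tau/d)^{1/2+\alpha}.$$
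This gives the pointwise claim. Since $\alpha>0$, these points contribute at most $C(\delta+\sigma^2\tau)\le C\delta$ to the integral.

If $d\ge\ell$, use instead a square of side $cv$, where $v=\min(d,\delta^{1/4})$. It also meets no edge, so $|g(s_0,x)|\le C\delta^{1/2}+C\eta v^{-1-\alpha}$. The contribution to the integral is at most a constant times
$$\delta+\eta^2\ell^{-1-2\alpha}+\eta^2\ell^{-1-\alpha}=\delta+\sigma^2\tau\big[(\tau/\ell)^{2\alpha}+(\tau^2/\ell)^\alpha\big]\le3\delta.\qquad\square$$

The function $g$ is bounded, so Lemma 4 proves (A.5) when $\Delta\ge\tau$. This settles the case $\alpha\le2K-3/2$. From now on $\Delta<\tau$.

**A.4. *An annihilating polynomial.*** We need a polynomial whose derivative vanishes at all the given nodes, while the polynomial itself vanishes only at the distant ones.

LEMMA 5. *There is $\Lambda\ge8$, depending only on $N$, with the following property. Let $1\le n\le M\le N$ and $\rho>0$. Let $z\in\mathbf C^M$ satisfy $|z_j|<\rho$ for $j\le n$ and $|z_j|>\Lambda\rho$ for $j>n$. Put*
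$$\pi(x)=\prod_{j\le n}(x-z_j),\qquad\omega(x)=\prod_{j>n}(x-z_j)^2 .$$
*There is a monic polynomial $Q$ of degree $n+1$, holomorphic in $z$ and real for real $z$, such that $Q(0)=0$ and, on $|x|\le2\rho$,*
$$|Q|\le C\rho^{n+1},\qquad(\omega Q)'=\omega\pi q,\qquad|q-(n+1)|\le\tfrac12 .$$

PROOF. Let $\|\cdot\|$ be the supremum norm on $|x|\le4\rho$. For $F$ holomorphic on this disk, write $F=\pi F_1+F_0$ with $F_0$ a polynomial of degree less than $n$. The formula
$$F_1(x)=\frac1{2\pi i}\oint_{|\zeta|=4\rho}\frac{F(\zeta)\,d\zeta}{\pi(\zeta)(\zeta-x)}$$
gives $|F_1|\le C\rho^{-n}\|F\|$ on $|x|\le3\rho$. Consequently $\|F_0\|\le C\|F\|$.

Put $h=\omega'/\omega$, so that $\|h\|\le C/(\Lambda\rho)$. For large $\Lambda$, the right side of
$$Q(x)=\int_0^x\big[(n+1)\pi-(hQ)_0\big]$$
is a contraction on polynomials of degree at most $n+1$, uniformly in $z$. Its fixed point is monic, holomorphic in $z$ and real for real $z$, with $\|Q\|\le C\rho^{n+1}$. Finally,
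$$Q'+hQ=\pi\big[n+1+(hQ)_1\big],$$
and $|(hQ)_1|\le C/\Lambda$ on $|x|\le3\rho$. □

**A.5. *Averaging along an edge.*** Call a function $p$ on $[-\ell,\ell]$ *tame* if $p=p^0+p^1$, where
$$|\partial^kp^0|\le C\ell^{-k}\quad(0\le k\le6),\qquad|\partial^kp^1|\le C\ell^{2-k}/\tau\quad(0\le k\le2).$$
Fix a smooth $\phi\ge0$ of integral one, supported in $[-\frac12,\frac12]$.

LEMMA 6. *In translated and sheared coordinates, let*
$$\mu(s)=t^{-1}\int g(s,x)\psi(x/t)\,dx,$$
*where $t\asymp\tau$ and $\psi$ is a fixed smooth function of compact support. If $\mu$ and $p$ are tame, then*
$$\Big|\ell^{-1}\int\phi(s/\ell)\,p(s)\,\mu(s)\,ds\Big|\le C\sigma .$$

PROOF. The function $u=\phi(\cdot/\ell)p$ is tame. Let $P_h$ be convolution at scale $h$ with a smooth even kernel, supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,5$. Put $V_h=2P_h-P_h^2$. Then
$$\int u\mu=\int(u-P_\tau u)(\mu-P_\tau\mu)+\int(V_\tau u)\,\mu .$$
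By tameness and (A.1), each factor in the first integral on the right is $O((\tau/\ell)^6+\tau)=O(\tau)$. That integral is therefore $O(\ell\tau^2)=O(\ell\sigma)$.

For the second integral we use the hypothesis on $g$. If $\tau\le h\le\ell$, and $w$ has bounded support and bounded $C^m$ norm, then (A.1) and (A.3) give
$$\Big|\int w\big((s-s_1)/h\big)\mu(s)\,ds\Big|\le Ch\,\sigma(\ell/h)^{1/2}. \tag{A.6}$$
Choose $h_*=2^J\tau\in(\ell/16,\ell/8]$, and telescope:
$$V_\tau u=V_{h_*}u+\sum_{h=\tau,2\tau,\dots,h_*/2}(V_h-V_{2h})u .$$
By (A.6), the first term contributes $O(\ell\sigma)$. Since $|u''|\le C\ell^{-2}$, the $k$th derivative of $(V_h-V_{2h})u$ is $O((h/\ell)^2h^{-k})$. A partition of unity splits this function into $O(\ell/h)$ pieces to which (A.6) applies. Together they contribute $O(\ell\sigma(h/\ell)^{3/2})$, and these bounds sum to $O(\ell\sigma)$. □

**A.6. *Clusters of edges.*** Write $J_i=a_i(s_0,\gamma_i(s_0))$ for the jump at the $i$th node.

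LEMMA 7. *Let $0<d\le\tau$. Suppose that the nodes $\gamma_i(s_0)$, $i\in S$, lie in $[-2a,2a]$ and are at distance at least $d$ from all other nodes. Then*
$$\Big|\sum_{i\in S}J_i\Big|\le C\Delta/d .$$

PROOF. We use induction on $|S|$. The claim is trivial if $\Delta>\theta d$. If the nodes of $S$ have diameter at least $\theta d$, split $S$ at a gap of length at least $\theta d/N$ and apply the induction hypothesis to both parts. So assume that neither case occurs.

*Step 1: coordinates.* Translate and shear so that $s_0=0$ and the lowest edge of $S$ is tangent to the line $x=0$ at the origin. Put $\rho_j=|\gamma_j(0)|$. By (A.4), for $|s|\le\ell$,
$$|\gamma_i(s)|\le2\theta d\qquad(i\in S),$$
$$\rho_j\ge d,\qquad\ell|\gamma_j'(0)|\le\theta\rho_j,\qquad|\gamma_j(s)-\gamma_j(0)|\le2\theta\rho_j\qquad(j\notin S). \tag{A.7}$$

Choose $t\in[\tau,16^N\tau]$ so that no $\rho_j$ lies in $(t/4,4t)$. Label the indices outside $S$ with $\rho_j\le t/4$ as $1,\dots,M$, in increasing order of $\rho_j$. Then $M\le N-1$. For $|s|\le\ell$, these edges and those of $S$ stay in $|x|<t$, and all others stay in $|x|>3t$.

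*Step 2: the polynomial.* If $M=0$, put $\Theta_s(x)=x$, $n=0$ and $\Pi=1$. Properties (a)–(d) below are then immediate.

Otherwise let $n_0$ be the largest $j\le M$ with $\rho_j\le\delta^{(j-1)/j}$; the index $j=1$ qualifies. Let $n\ge n_0$ be the first index for which $n=M$ or $\rho_{n+1}\ge8\Lambda\rho_n$. Put $\rho=2\rho_n$, so that $\rho\le C\rho_{n_0}$. Apply Lemma 5 with $z_j=\gamma_j(s)$, and set
$$\Theta_s=\omega Q,\qquad\Pi=\prod_{j\le n}\rho_j\prod_{n<j\le M}\rho_j^2 .$$
The degree of $\Theta_s$ is $k_0=2M-n+1$. We claim the following, for $|s|\le\ell$.

- **(a)** $\Theta_s'(\gamma_j(s))=0$ for $j\le M$, and $\Theta_s(\gamma_j(s))=0$ for $n<j\le M$.
- **(b)** For real $|x|\le d/4$, the sign of $\Theta_s'(x)$ does not depend on $(s,x)$, and $|\Theta_s'|\asymp\Pi$, $|\Theta_s''|\le C\Pi/d$, $|\Theta_s|\le C\Pi d$.
- **(c)** $|\Theta_s(\gamma_j(s))|\le C\Pi\delta/d$ for $j\le n$.
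- **(d)** $\sigma t^{k_0-1}\le C\Pi\delta/d$.

Property (a) holds by construction. Property (b) follows from $\Theta_s'=\omega\pi q$, (A.7), Cauchy's estimate on $|x|\le d/2$, and $\Theta_s(0)=0$.

For (c), Lemma 5 gives
$$\frac{|\Theta_s(\gamma_j(s))|}{\Pi}\le\frac{C\rho^{n+1}}{\rho_1\cdots\rho_n}\le\frac{C\rho_{n_0}^{n_0}}{d^{\,n_0-1}} .$$
If $n_0\ge2$, this is at most $C(\delta/d)^{n_0-1}\le C\delta/d$. If $n_0=1$, it is at most $C\tau\le C\delta/d$, because $\tau d\le\tau^2\le\delta$.

For (d), each $t/\rho_j$ is at least one, so
$$\frac{\sigma t^{k_0-1}}{\Pi}\le\sigma\,(t/d)^{n_0}\prod_{n_0<j\le M}(t/\rho_j)^2 .$$
If $n_0=M$, this is at most $C\sigma(\tau/d)^{N-1}=C(\delta/d)^{N-1}\le C\delta/d$.

If $n_0<M$, then $K\ge2$, so $\sigma=\tau^2$ and $\delta=\tau^{(N+1)/(N-1)}$. Moreover, $t\ge\rho_j>\delta^{n_0/(n_0+1)}$ for $n_0<j\le M$. The bound is then at most
$$C\Big(\frac\delta d\Big)^{n_0}\tau^2\Big(\frac\tau\delta\Big)^{n_0}\Big(\frac{\tau}{\delta^{n_0/(n_0+1)}}\Big)^{2(N-1-n_0)}=C\Big(\frac\delta d\Big)^{n_0}\tau^{e},$$
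where
$$e=\frac{2(N-1-n_0)(N-n_0)}{(n_0+1)(N-1)}\ge0 .$$
This proves (d).

*Step 3: dependence on $s$.* Write
$$\Theta_s(x)=t^{k_0}\sum_kp_k(s)(x/t)^k .$$
We show that each $p_k$ is tame. This is clear if $M=0$. Otherwise regard $p_k$ as a function of $z$ on the polydisk $|z_j-\gamma_j(0)|\le\rho_j/2$.

In each coordinate, this polydisk is at distance at least $\rho/4$ from the boundary of the domain in Lemma 5. For $k\le n$, the coefficient of $x^k$ in $Q$ is $O(\rho^{n+1-k})$ on that domain. Its $z$-derivatives are therefore $O(\rho^{n-k})$ on the polydisk. The leading coefficient is constant, $\omega$ is a polynomial in $z$, and $\rho\le t$. Hence, on the polydisk,
$$|p_k|\le C,\qquad|\partial_{z_j}p_k|\le C/t .$$
By Cauchy's estimate, each further derivative in $z_i$ costs a factor $C/\rho_i$ on the polydisk of half the radii.

Write $\gamma_j=\gamma_j^0+\gamma_j^1$, where $\gamma_j^0$ is the tangent at $0$. Then $|\partial^l\gamma_j^1|\le C\ell^{2-l}$ for $l\le2$, and $\ell^2\le\rho_j$. By (A.7), $p_k(\gamma^0(s))$ has $l$th derivative $O(\ell^{-l})$. The remainder is
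$$\sum_j\gamma_j^1(s)\int_0^1\partial_{z_j}p_k\big(\gamma^0(s)+\lambda\gamma^1(s)\big)\,d\lambda ,$$
whose $l$th derivative is $O(\ell^{2-l}/\tau)$ for $l\le2$. So $p_k$ is tame.

Next fix a smooth $\chi$, equal to one on $[-1,1]$ and supported in $[-2,2]$. Put
$$\psi_k(y)=(\chi(y)y^k)'',\qquad\mu_k(s)=t^{-1}\int g(s,x)\psi_k(x/t)\,dx .$$
These functions are tame too. To see this, use the variables $s/\ell$ and $x/t$. Each $a_i$ is then a constant plus a function of $C^2$ norm $O(\ell)$, and $\ell\le\ell^2/\tau$. Each edge meeting the support is an affine function with bounded coefficients plus a function of $C^{1,1}$ norm $O(\ell^2/\tau)$. Replacing the $a_i$ by these constants and the edges by these affine functions gives $\mu_k^0$. The remainder has $C^{1,1}$ norm $O(\ell^2/\tau)$ in $s/\ell$, as required.

*Step 4: integration by parts.* Put $E_s(x)=\chi(x/t)\Theta_s(x)$. Integrate (A.2) by parts twice in $x$:
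$$t^{k_0-1}\sum_kp_k(s)\mu_k(s)=\int gE_s''\,dx=-\sum_ia_i(s,\gamma_i)E_s'(\gamma_i)+\sum_i\partial_xa_i(s,\gamma_i)E_s(\gamma_i)+O(t^{k_0+1}), \tag{A.8}$$
where $\gamma_i=\gamma_i(s)$.

By (a), only $i\in S$ contributes to the first sum on the right. By (a)–(c), and since $d\le\delta/d$, the second sum is $O(\Pi\delta/d)$. By (d) and $\tau^2\le\sigma$, so is the remainder. Also $a_i(s,\gamma_i(s))=J_i+O(\ell)$ for $i\in S$, and $\ell\le\delta/d$.

List $S$ as $i_1,i_2,\dots$ in increasing order of $\gamma_i(0)$. Put
$$w_l=\gamma_{i_{l+1}}(0)-\gamma_{i_l}(0),\qquad B_l=\sum_{l'>l}J_{i_{l'}} .$$
The induction hypothesis and the trivial bound give $|B_l|\le C\Delta/\max(w_l,\Delta)$. By (A.4), $|\gamma_{i_{l+1}}(s)-\gamma_{i_l}(s)|\le2\max(w_l,\Delta)$. Summation by parts and (b) now yield
$$\sum_{i\in S}J_i\,\Theta_s'(\gamma_i(s))=\Theta_s'(\gamma_{i_1}(s))\sum_{i\in S}J_i+O(\Pi\Delta/d).$$

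Finally, average (A.8) against $\ell^{-1}\phi(s/\ell)$. By Lemma 6 and (d), its left side becomes $O(\Pi\delta/d)$. By (b), the average of $\Theta_s'(\gamma_{i_1}(s))$ has absolute value at least $c\Pi$. Dividing by it completes the induction. □

**A.7. *Completion of the proof.*** Let $|x|\le a$ and $\Delta\le d(x)<\tau$. Let $x^*$ be the first point above $x$ with $d(x^*)=\tau$. Then $x^*-x\le2N\tau$.

The nodes between $x$ and $x^*$ form a set $S$, possibly empty, at distance at least $d(x)$ from all other nodes. By Lemmas 4 and 7,
$$|g(s_0,x)|\le|g(s_0,x^*)|+\Big|\sum_{i\in S}J_i\Big|+C\tau\le C\,\frac{\Delta}{d(x)} .$$
These points contribute at most $C\int_\Delta^\infty(\Delta/y)^2\,dy=C\Delta$ to the integral in (A.5). The points with $d(x)<\Delta$ have measure at most $2N\Delta$, and Lemma 4 covers those with $d(x)\ge\tau$. This proves (A.5).

The left side of (A.5) is also bounded by a constant. Integrating in $s_0$ and using Lemma 3 gives
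$$\|g\|_2^2\le C\delta\log(1/\delta)\le C\eta^r\log(1/\eta).\qquad\square$$
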